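# What Is a Criticizer Worth? A Sharp Minimax Law from ABS to the Error of Strongly Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ACT pipeline of Lin et al., a machine labels a dataset, a criticizer ranks the labels by suspicion, and humans review some of them. Criticizers are compared by their Area under Budget Sensitivity (ABS). We determine what a given ABS guarantees for the trained model. We assume strongly convex losses with a bounded gradient gap, a known number $K\le N/2$ of wrong labels among $N$, and a budget on the expected number of reviews. Risk is the mean squared parameter gap from fully human-labeled training, scaled so that one wrong label costs at most 1. We prove three results. (1) The minimax risk is at most an explicit four-parameter minimum $W$, and equals $(1+o(1))W$ whenever $1\ll W\ll K^2$. The lower bound covers all adaptive review strategies and all training methods. It is attained by one round of review, with probabilities that decay hyperbolically in the rank. (2) When errors and reviews are both a vanishing fraction of the data, within the same range, an ABS of 90% lowers the minimax risk by a factor of only about 2.2 compared with a random ranking. (3) If the ranking has at most $I$ inversions, with $1\ll I\le K$, the minimax risk at the "ideal budget" $K$ is $(1+o(1))\sqrt{I\ln I}$. Thresholding has risk $(1+o(1))I$, even with the best training method.

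## 1 Introduction

Machine annotation is cheap but leaves wrong labels in the training set. Annotation with Critical Thinking (ACT) [1] asks a second model, the criticizer, where human review should go. That work first compares criticizers by ABS, which averages over all budgets the fraction of errors corrected. It then bounds the distance between the parameters learned from partly reviewed data and from fully human-labeled data. ABS does not appear in that bound. This leaves a question: **Given the ABS of a criticizer and a human budget, how close can any pipeline be guaranteed to come to fully human-labeled training?**

We answer it, including the leading constant, under the loss assumptions of [1, Theorem 5.2]. We take the number of machine errors to be known and at most half of the dataset. The formula is asymptotically exact whenever its value is much larger than the effect of one wrong label and much smaller than the effect of all of them.

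Earlier optimality results for prediction-assisted labeling typically assume known error magnitudes or restrict the form of the estimator [2–5]. Here the criticizer is constrained only by its ABS. The lower bound allows adaptive review and biased estimators. The upper bound does not depend on the dimension or on a smoothness constant.

The table shows the answer at the ideal budget of [1], which is one review per machine error. The ranking has at most $I$ inversions, with $I\to\infty$ and $I\le K\le N/4$. Each rule is paired with its best possible training method.

| Sampling rule | Worst-case risk |
|---|---|
| Normalization, evenly spaced scores | at least $K/2$ |
| Thresholding | $(1+o(1))\,I$ |
| Exponential weighting, evenly spaced scores | $\Omega(I^{2/3}/\ln^2 I)$ |
| **Hyperbolic (this paper)** | $(1+o(1))\sqrt{I\ln I}$ |
| **Any adaptive pipeline** | at least $(1-o(1))\sqrt{I\ln I}$ |

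The paper has two parts. Sections 2 to 4 formulate the problem and give the matching bounds. Section 5 evaluates them for ordinary and nearly perfect criticizers. All proofs are in Appendix A.

## 2 Review with a Criticizer: Formulation & Key Metrics

**Tasks.** Number the items $1,\dots,N$ in decreasing order of criticizer score, with ties broken in advance, and write $[n]=\{1,\dots,n\}$. Item $i$ has a loss $\ell_i$ under its human label and a loss $\ell_i^{(m)}$ under its machine label. Both are differentiable and $\mu$-strongly convex on $\mathbb R^d$, and
$$\|\nabla\ell_i(\theta)-\nabla\ell_i^{(m)}(\theta)\|\le C\quad\text{for all }\theta .$$
The two losses coincide outside the set $E$ of machine errors. We assume $|E|=K$ with $1\le K\le N/2$. The target $\theta_*$ minimizes $\frac1N\sum_i\ell_i$.

**Pipelines.** A pipeline sees the scores and the machine losses. Reviewing item $i$ reveals $\ell_i$. The pipeline may randomize and may choose each review from the earlier answers. It then outputs any estimate $\hat\theta$. It has budget $B>0$ if its expected number of reviews is at most $B$ on every task under consideration.

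**Metrics.** We first express ABS as a count.

**Definition 2.1 (Inversion Count).** *An inversion is a pair consisting of a correct label and a wrong label ranked after it. The number of inversions is*
$$\operatorname{inv}(E)=\sum_{i\in E}\left(i-\tfrac12\right)-\frac{K^2}{2}.$$

Computed with thresholding, as in the main experiments of [1], ABS is
$$\mathrm{ABS}=\frac1N\sum_{n=0}^N\frac{|E\cap[n]|}{K}=1-\frac{K-1}{2N}-\frac{\operatorname{inv}(E)}{NK}.\tag{1}$$
A lower bound on ABS is therefore the same as an upper bound on $\operatorname{inv}(E)$.

**Definition 2.2 (Minimax Risk).** *For $I\ge0$, let*
$$R(N,K,I,B)=\inf_{\text{pipelines}}\ \sup_{\text{tasks}}\ \left(\frac{\mu N}{C}\right)^2\mathbb E\|\hat\theta-\theta_*\|^2 .$$
*The supremum is over tasks of any dimension with $|E|=K$ and $\operatorname{inv}(E)\le I$. The infimum is over pipelines with budget $B$, which may know $N,K,I,\mu,C$.*

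By strong convexity, $r$ uncorrected errors move the minimizer by at most $Cr/(\mu N)$. Thus one wrong label costs at most $1$, and training with no review costs at most $K^2$.

## 3 Downstream Training with Hyperbolic Sampling

**Problem: Negative Weights.** Suppose each item $i\le M$ is reviewed independently with probability $\pi_i>0$, and later items are never reviewed. Write $\omega_i=1/\pi_i-1$ for the odds against review. The ACT loss gives the machine loss of a reviewed item the weight $-\omega_i$, so it need not be convex. Its variance therefore does not directly bound the error of its minimizer.

**Solution: Gradual Release.** We keep the same reviewed sample but show it to the optimizer a little at a time. Fix a number of steps $T$. Give each reviewed item an independent release time $T_i\in[T]$ with
$$\mathbb P(T_i\le t\mid i\text{ reviewed})=\frac{(1+\omega_i)\,t}{t+T\omega_i},\qquad t\in[T],$$
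and set $T_i=\infty$ for the other items. Let $\Theta$ be the closed ball of radius $C/\mu$ around the minimizer of $\mathcal L^{(m)}=\frac1N\sum_i\ell_i^{(m)}$. Starting from any $\theta_1\in\Theta$, compute
$$g_t=\nabla\mathcal L^{(m)}(\theta_t)+\frac1N\sum_{i\le M}\Big[\mathbf 1(T_i<t)+(t+T\omega_i)\mathbf 1(T_i=t)\Big]\big(\nabla\ell_i-\nabla\ell_i^{(m)}\big)(\theta_t),$$
$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-g_t/(\mu t)\big).$$
The output is $\hat\theta=\theta_{T+1}$.

> **Proposition 3.1 (Parameter Gap for Any Independent Sampling Rule).** *For every $\zeta>0$, one can choose $T$ before any review so that*
> $$\frac{\mu N}{C}\Big(\mathbb E\|\hat\theta-\theta_*\|^2\Big)^{1/2}\le\Big(\zeta+\sum_{i\in E\cap[M]}\omega_i\Big)^{1/2}+|E\setminus[M]| .$$

**Choice of the Sampling Rule.** ABS limits the sum of the ranks of the errors, and Proposition 3.1 charges the sum of their odds. This suggests odds that grow linearly with the rank.

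Choose $a,b\ge0$, a point $x_0\in[0,K]$, and an integer horizon $M\in[K,N]$. Put
$$\omega(x)=a+b(x-x_0)_+,\qquad \pi(x)=\frac1{1+\omega(x)} .$$
The *hyperbolic rule* uses the odds $\omega_i=\int_{i-1}^i\omega(x)\,dx$ for $i\le M$. With $u=K-x_0$, define
$$G=\int_0^M\pi(x)\,dx,\qquad F=aK+b\Big(I+\frac{u^2}2\Big).\tag{2}$$
Also put $r_K=\sqrt I$, $r_N=0$, and $r_M=\min\{\sqrt I,\ I/(M-K)\}$ for $K<M<N$.

> **Proposition 3.2 (Properties of the Hyperbolic Rule).** *The expected number of reviews is at most $G$. If $|E|=K$ and $\operatorname{inv}(E)\le I$, then $\sum_{i\in E\cap[M]}\omega_i\le F$ and $|E\setminus[M]|\le r_M$.*

## 4 A Matching Lower Bound for All Pipelines

The best guarantee supplied by Section 3 is
$$W(N,K,I,B)=\inf\left\{\big(\sqrt F+r_M\big)^2:\ a,b,x_0,M\text{ satisfy }G\le B\right\}.\tag{3}$$
Our main result shows that its leading constant cannot be improved.

> **Theorem 4.1 (Minimax Law for ABS).** *Let $1\le K\le N/2$, $I\ge0$ and $B>0$. Then $R\le W$. Along every sequence of such parameters with $W\to\infty$ and $W/K^2\to0$,*
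> $$R=(1+o(1))\,W .$$
> *The lower bound already holds for one-dimensional squared loss with three label values.*

No other relation among $N,K,I,B$ is required. In particular, the budget may lie below, at, or above $K$.

**The Hard Tasks.** Every label ranked before $x_0$ is wrong. After $x_0$, the density of errors is proportional to $\pi(x)^2$. At this density, an additional review has the same value everywhere in the tail. We divide the ranks into blocks and give the errors in each block a small unknown bias in their direction. Reviews in one block reveal nothing about the other blocks. Within a block, adaptivity and biased estimation save only a small fraction of the variance, plus the equivalent of a bounded number of observed errors.

## 5 What Does a Given ABS Guarantee?

We write $X\sim Y$ when $X/Y\to1$.

### 5.1 Ordinary Criticizers

> **Corollary 5.1 (Value of a Fixed ABS).** *Fix $A\in[1/2,1)$ and consider tasks with $\mathrm{ABS}\ge A$. If $K/N\to0$, $B/N\to0$ and $KB/N\to\infty$, then*
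> $$R\sim f(A)\,\frac{NK}{B},\qquad f(A)=\inf_{s>0}\ (s+1-A)\ln\Big(1+\frac1s\Big).$$

| $A$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $f(A)$, rounded | 1 | 0.97 | 0.88 | 0.71 | 0.46 | 0.075 |

**Insight 1: ABS must be high before it guarantees a large saving.** A random ranking corresponds to $A=1/2$. In this regime an ABS of 70% guarantees a saving of about 12% of the reviews, and an ABS of 90% about 54%. A particular criticizer may save much more, but its ABS alone cannot certify this.

### 5.2 Nearly Perfect Criticizers

Lin et al. recommend adding a buffer to the ideal budget [1, Appendix F]. The next result gives the value of a buffer $D$.

> **Corollary 5.2 (Ideal Budget and Buffer).** *Let $B=K+D$ with $D\ge0$, and let $I\ge1$. Put*
> $$\bar D=\max\{D,\sqrt I\},\qquad L=\ln\frac{\min\{N-K,\ \sqrt{I\bar D}\}}{\bar D}.$$
> *If $L\to\infty$ and $IL=o(K^2)$, then*
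> $$R\sim\begin{cases}2\sqrt{IL}-D,& D\le\sqrt{IL},\\ IL/D,& D\ge\sqrt{IL}.\end{cases}$$
> *In particular, suppose $I\to\infty$ and $I\le K$. Then $R\sim\sqrt{I\ln I}$ for $D=0$, and $R\sim\frac{I}{2D}\ln\frac ID$ for $\sqrt{I\ln I}\le D=o(I)$.*

**Insight 2: Without a buffer, it pays to skip some of the most suspicious labels.** At $D=0$, the asymptotically optimal rule in the proof skips about $\sqrt{IL}$ of the top $K$ items at random. It spends those reviews further down the ranking. A buffer of $\sqrt{IL}$ removes the need to skip.

### 5.3 Existing Sampling Rules

The three rules in [1] act on the scores $\hat\epsilon_i$. Thresholding reviews the top $B$ items. Normalization takes $\pi_i$ proportional to $\hat\epsilon_i$. Exponential weighting makes the log-odds of review an increasing affine function of $\hat\epsilon_i$.

The last two rules depend on the spacing of the scores, which (1) does not constrain. Call the scores *evenly spaced* if they are nonnegative and are a decreasing affine function of the rank.

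> **Proposition 5.3 (Limits of the Existing Rules).** *Allow any training method after sampling.*
>
> *(a) For an integer $B\in[K,N]$, the minimax risk under thresholding is $r^2$. Here $r$ is the largest integer with $0\le r\le\min\{K,N-B\}$ and $r(B-K+r)\le I$.*
>
> *(b) Let $B=K$, $I\le K\le N/4$ and $I\to\infty$, and let the scores be evenly spaced. Normalization has worst-case risk at least $K/2$. Exponential weighting has worst-case risk $\Omega(I^{2/3}/\ln^2I)$, uniformly over hyperparameters that respect the budget.*

**Insight 3: Thresholding can leave a gap that more data do not close.** Let $K/N$, $B/N$ and $I/N^2$ be fixed positive constants, with $K\le B<N$. The worst-case parameter gap of thresholding is then of order $C/\mu$. By contrast, (3) gives a root mean squared gap of $O(C/(\mu\sqrt N))$.

This also shows that [1, Theorem 5.2] cannot hold as stated. Its bound depends on the smallest sampling probability among the *reviewed* items, and it is zero for thresholding. Its proof needs a lower bound on the probabilities of the unreviewed errors as well.

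## 6 Related Works

**Prediction-Assisted Labeling.** Zrnic and Candès [2] introduced the estimator behind the ACT loss. Its variance is minimized by sampling in proportion to the root mean squared prediction error. The closest work to ours is that of Li, Zrnic and Candès [3]. They protect this estimator against misspecified errors by a minimax choice along a path of sampling rules. Gao et al. [4] give a lower bound for adaptive auditing within a class of augmented estimating equations. Theorem 4.1 optimizes over all review strategies and all estimators, and its uncertainty set is given by ABS.

**Finite-Population Sampling.** The square-root allocation behind our hard tasks is classical [6]. Yue and Vance [5] extend the corresponding bound for unbiased estimators to adaptive designs. Aronow and Lopatto [7] study minimax unbiased estimation with bounded outcomes. Allowing bias matters here, since our rule may ignore the end of the ranking.

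Sampling inversely to rank, at a logarithmic cost, appears in Cohen's samples for monotone statistics [8]. Fitas [9] proves adaptive lower bounds across rank scales for a different audit problem. We know of no earlier minimax law under an ABS or AUC constraint.

**Training and Proof Techniques.** Stochastic gradient methods with prediction-based corrections are known; see, for example, [10]. Gradual release combines a discrete form of Rosén's Pareto order sampling [11], Des Raj's sequential estimator [12], and the standard recursion for strongly convex stochastic approximation [13]. Lemma A.1 adapts the proof of the van Trees inequality [14].

## 7 Conclusion

For strongly convex training, we determined the best parameter-gap guarantee that follows from a criticizer's ABS, to a factor $1+o(1)$ in the range $1\ll W\ll K^2$. One round of hyperbolic sampling attains it, and adaptive review does not improve it.

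The result is a worst-case statement and does not contradict the good empirical performance of thresholding in [1]. The optimal rule is tuned using $K$ and $I$, and it meets its budget in expectation. The lower bound also applies to hard budgets. It uses three label values, so binary tasks may be easier. We do not determine the constant when $W$ is bounded or of order $K^2$.

## References

[1] L. Lin et al. ACT as Human: Multimodal large language model data annotation with critical thinking. NeurIPS, 2025. arXiv:2511.09833.

[2] T. Zrnic and E. J. Candès. Active statistical inference. ICML, 2024.

[3] P. Li, T. Zrnic and E. J. Candès. Robust sampling for active statistical inference. arXiv:2511.08991, 2025.

[4] H. Gao, J. Hu, P. Liu and W. Zhou. Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197, 2026.

[5] L. Yue and E. A. Vance. "You" is not toxic: How LLM labelers rewrite the web's conversation laws. arXiv:2610.23446, 2026.

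[6] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. Annals of Mathematical Statistics, 1965.

[7] P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[8] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[9] R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

[10] R. Ao, H. Chen, H. Liu, D. Simchi-Levi and W. W. Sun. PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470, 2026.

[11] B. Rosén. On sampling with probability proportional to size. Journal of Statistical Planning and Inference, 1997.

[12] Des Raj. Some estimators in sampling with varying probabilities without replacement. JASA, 1956.

[13] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.

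[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix A: Theoretical Proofs

### A.1 Proof of Proposition 3.1 – Parameter Gap for Any Independent Sampling Rule

Let $\tilde{\mathcal L}$ be the average loss with human labels on $[M]$ and machine labels elsewhere. Let $\tilde\theta$ be its minimizer. Strong convexity gives $\tilde\theta\in\Theta$ and
$$\|\tilde\theta-\theta_*\|\le\frac{C\,|E\setminus[M]|}{\mu N}.\tag{4}$$
The finite number $\Gamma=C+\max_\Theta\|\nabla\mathcal L^{(m)}\|$ bounds $\|\nabla\tilde{\mathcal L}\|$ on $\Theta$ and is known before review.

Without conditioning on the reviewed set, the $T_i$ for $i\le M$ are independent, with $\mathbb P(T_i\le t)=t/(t+T\omega_i)$. Hence, for $t\in[T]$,
$$\mathbb P(T_i=t\mid T_i\ge t)=\frac1{t+T\omega_i},\qquad \mathbb P(T_i\ge t)\,(t-1+T\omega_i)=T\omega_i .$$
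The first identity is used only when its conditioning event has positive probability.

The iterate $\theta_t$ depends only on releases before time $t$. Given those releases, $g_t$ has mean $\nabla\tilde{\mathcal L}(\theta_t)$. Its conditional variance is at most
$$\frac{C^2}{N^2}\sum_{i\in E\cap[M]}\mathbf 1(T_i\ge t)\,(t-1+T\omega_i).$$
Consequently, at every step,
$$\mathbb E\|g_t\|^2\le S:=\Gamma^2+\frac{C^2T}{N^2}\sum_{i\in E\cap[M]}\omega_i .$$

Let $\alpha_t=\mathbb E\|\theta_t-\tilde\theta\|^2$. Projection is nonexpansive, and $\langle\nabla\tilde{\mathcal L}(\theta),\theta-\tilde\theta\rangle\ge\mu\|\theta-\tilde\theta\|^2$. Therefore
$$\alpha_{t+1}\le\Big(1-\frac2t\Big)\alpha_t+\frac{S}{\mu^2t^2}.$$
This gives $\alpha_2\le S/\mu^2$. Since $\frac{t-2}{t-1}+\frac1t\le1$ for $t\ge2$, induction gives $\alpha_{T+1}\le S/(\mu^2T)$. Take $T\ge\Gamma^2N^2/(C^2\zeta)$, and add (4) by the triangle inequality in $L^2$. ∎

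### A.2 Proof of Proposition 3.2 – Properties of the Hyperbolic Rule

Jensen's inequality gives $\pi_i\le\int_{i-1}^i\pi$, which proves the budget bound.

Let $\chi$ be the indicator of $\bigcup_{i\in E}(i-1,i]$. Then $\int\chi=K$ and $\int x\chi\le K^2/2+I$. Since $(x-x_0)_+=(x-x_0)+(x_0-x)_+$,
$$\int(x-x_0)_+\,\chi\le\frac{K^2}2+I-Kx_0+\frac{x_0^2}2=I+\frac{u^2}2 .$$
Thus the sum of the odds is at most $F$.

Finally, suppose $r$ errors lie after rank $M$. Then $M-K+r$ correct labels lie in $[M]$, so
$$r(M-K+r)\le I.\tag{5}$$
This implies $r\le r_M$ for $M<N$. For $M=N$ we have $r=0$. ∎

### A.3 Proof of Theorem 4.1 – Minimax Law for ABS

Propositions 3.1 and 3.2 give $R\le W$.

For the lower bound, fix the scores, set all machine labels to zero, and take
$$\ell_i(\theta)=\frac\mu2\Big(\theta-\frac C\mu y_i\Big)^2,\qquad y_i\in\{-1,0,1\}.\tag{6}$$
The scaled risk is then the mean squared error for estimating $\sum_iy_i$. Fix $\varepsilon\in(0,1/2)$ and write $\psi(q)=(1/q-1)_+$.

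**Block priors.** Partition an initial segment of the ranks into blocks, and fix the number of errors in each block. All later labels are correct. Generate the blocks independently as follows.

1. Place the errors uniformly at random within the block.
2. Draw $m\in[-\varepsilon,\varepsilon]$ with density proportional to $(\varepsilon^2-m^2)^2$. This density has finite Fisher information $J=J(\varepsilon)$.
3. Given $m$, give the errors independent signs with mean $m$.

Let $\mathcal T$ be the transcript of a pipeline, including its random coins. Each review is chosen from the past, so the likelihood of $\mathcal T$ factorizes over the blocks. The blocks are therefore independent given $\mathcal T$. The Bayes risk is at least the sum of the expected posterior variances of the block totals.

> **Lemma A.1 (One Block).** *There is $c=c(\varepsilon)$ with the following property. Let $\kappa>0$, and let a block have $n$ items and $k\ge\kappa-1$ errors. If a pipeline reviews $\beta n$ distinct items of the block in expectation, the block total $Y$ satisfies*
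> $$\mathbb E\operatorname{Var}(Y\mid\mathcal T)\ge(1-\varepsilon)^3\,\kappa\,\psi(\beta+c/\kappa).$$

*Proof.* We will take $c\ge1/\varepsilon$. The claim is trivial for $\kappa\le c$, so assume $\kappa>c$. Then $k\ge(1-\varepsilon)\kappa\ge\kappa/2$. Let $X$ be the number of errors seen in the block, and let $\bar X=\mathbb EX$.

*Step 1: Variance in terms of $\bar X$.* Put $\hat m=\mathbb E[m\mid\mathcal T]$. Conditioning on $m$ gives
$$\mathbb E\operatorname{Var}(Y\mid\mathcal T)=\mathbb E[(k-X)(1-m^2)]+\mathbb E[(k-X)^2(m-\hat m)^2].$$

Let $S$ be the derivative in $m$ of the log posterior density. It equals the prior score plus $\sum\xi/(1+m\xi)$, summed over the observed signs $\xi$ in the block. Given $m$, these summands are martingale differences, each with conditional variance $1/(1-m^2)$. Hence
$$\mathbb ES^2\le J+\frac{\bar X}{1-\varepsilon^2}.$$

The posterior density vanishes at $\pm\varepsilon$, so integration by parts gives $\mathbb E[(\hat m-m)S\mid\mathcal T]=1$. Multiply by $k-X$, take expectations, and apply Cauchy–Schwarz:
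$$\mathbb E[(k-X)^2(m-\hat m)^2]\ge\frac{(k-\bar X)^2}{\mathbb ES^2}.$$
It follows that
$$\mathbb E\operatorname{Var}(Y\mid\mathcal T)\ge(1-\varepsilon^2)\Big[k-\bar X+\frac{(k-\bar X)^2}{\bar X+J}\Big]\ge(1-\varepsilon^2)\,\frac{k(k-\bar X)}{\bar X+J}.\tag{7}$$

*Step 2: $\bar X$ in terms of $\beta$.* List the items of the block in order of review, followed by the unreviewed items in order of rank. At every stage, the remaining errors are uniformly placed among the remaining items. The listed error indicators are thus a uniformly random arrangement.

Let $X_j$ count the errors in the first $j$ places, and let $\rho_j=kj/n$. By [15, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb E\exp(s(X_j-\rho_j))\le\exp(s^2\rho_j)$ for $|s|\le1$. Taking $s=\pm\varepsilon/2$ gives
$$\mathbb E\big(|X_j-\rho_j|-\varepsilon\rho_j\big)_+\le\frac4\varepsilon\exp(-\varepsilon^2\rho_j/4).$$

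Sum this over the grid $j=\lceil in/k\rceil$, $0\le i\le k$, on which $\rho_j\in[i,i+1)$. Between consecutive grid points, $X_j$ is monotone and $\rho_j$ changes by less than 2. Therefore
$$\mathbb E\max_j\big(|X_j-\rho_j|-\varepsilon\rho_j\big)\le c_0:=4+\frac4\varepsilon\sum_{i\ge0}\exp(-\varepsilon^2i/4).$$
Applying this bound to the list and to its reversal yields
$$\bar X\le(1+\varepsilon)k\beta+c_0,\qquad k-\bar X\ge(1-\varepsilon)k(1-\beta)-c_0 .$$

With $c_1=2c_0+J$, the right side of (7) is thus at least $(1-\varepsilon)^2k\,\psi(\beta+c_1/k)$. Take $c=\max\{2c_1,1/\varepsilon\}$. ∎

The next lemma constructs the density of errors.

> **Lemma A.2 (Least Favorable Density).** *Fix $M>K$ and $I',v>0$. Choose $(a,b,x_0)$ to minimize $G$ subject to $F':=aK+b(I'+u^2/2)\le v$, taking $x_0=0$ if $b=0$. Then there is $\lambda>0$ such that*
> $$e(x)=\begin{cases}1,&0\le x<x_0,\\ \lambda\pi(x)^2,&x_0\le x\le M\end{cases}$$
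> *has the following properties.*
>
> *(i) $\lambda\pi^2\le e\le1$, $\int_0^Me=K$, and $\int_0^Mxe-K^2/2\le I'$.*
>
> *(ii) $e\omega=\lambda\pi(1-\pi)$ and $\int_0^Me\omega=v$.*
>
> *(iii) $e(x)\psi(q)+\lambda q\ge e(x)\omega(x)+\lambda\pi(x)$ for all $x\in[0,M]$ and $q>0$.*

*Proof.* The feasible set is compact, so a minimizer exists. Since $G$ strictly decreases in $a$, the minimizer has $F'=v$.

Scaling down $(a,b)$ is an admissible direction along which $F'$ has negative derivative. The Karush–Kuhn–Tucker conditions therefore hold. The multiplier of $F'$ is positive because $\partial G/\partial a<0$; call it $1/\lambda$. The conditions for $a$ and $b$ are
$$\lambda\int_0^M\pi^2\le K,\qquad\lambda\int_{x_0}^M(x-x_0)\pi^2\le I'+\frac{u^2}2.\tag{8}$$
The first is an equality if $a>0$, and the second is an equality if $b>0$. We also have
$$\frac{\partial(\lambda G+F')}{\partial x_0}=b\Big(\lambda\int_{x_0}^M\pi^2-u\Big).\tag{9}$$
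If $b>0$, this derivative is positive at $x_0=K$. So $x_0<K$ in all cases. We claim that
$$\lambda\int_{x_0}^M\pi^2=u,\qquad\lambda\pi(0)^2\le1.\tag{10}$$

- *Case $b=0$.* Here $a>0$ and $x_0=0$. The first equality in (8) gives $\lambda\pi^2=K/M$, and (10) follows.

- *Case $b>0$, $x_0>0$.* The derivative (9) vanishes, which is the first part of (10). Subtracting it from the first condition in (8) gives $\lambda\pi(0)^2\le1$, with equality if $a>0$.

- *Case $b>0$, $x_0=0$.* The derivative (9) is nonnegative. Together with (8), this gives the first part of (10). For the second, move to $(a+b\tau,b,\tau)$ for small $\tau>0$. This changes the odds only on $[0,\tau]$. It raises $F'$ by $b\tau^2/2$ and lowers $G$ by $\pi(0)^2b\tau^2/2+o(\tau^2)$. Now lower the slope alone to restore $F'=v$. By the second equality in (8), this raises $G$ by $b\tau^2/(2\lambda)+o(\tau^2)$. Optimality forces $\pi(0)^2\le1/\lambda$.

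Property (i) follows from (8), (10), and the identity
$$\int xe-\frac{K^2}2=\int(x-x_0)_+e-\frac{u^2}2 .$$

At every $x$, either $e=\lambda\pi^2$, or $e=\pi=1$ and $\lambda\le1$. In both cases $e\omega=\lambda\pi(1-\pi)$ and $\pi=\min\{1,\sqrt{e/\lambda}\}$. This value of $q$ minimizes $e\psi(q)+\lambda q$, which proves (iii). Finally, (8) gives $\int e\omega=aK+b\int(x-x_0)_+e=F'=v$. ∎

We now prove the lower bound along a sequence with $W\to\infty$ and $W=o(K^2)$. Passing to subsequences, we may treat two cases separately. Implied constants may depend on $\varepsilon$.

**Case 1: $I\le\varepsilon^2W$.** Use $M=K$, $b=0$ and $a=\psi(B/K)$ in (3). Since $r_K\le\varepsilon\sqrt W$, this gives
$$K\psi(B/K)\ge v:=(1-\varepsilon)^2W .$$
Hence $B/K\le\beta_0:=K/(K+v)$. Take the prior with the single block $E=[K]$, which has no inversions. Lemma A.1 gives
$$R\ge(1-\varepsilon)^3K\psi(\beta_0+c/K)\ge(1-\varepsilon)^3\big(v-c/\beta_0^2\big).$$
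Since $\beta_0^{-2}=(1+v/K)^2=o(v)$, we obtain $\liminf R/W\ge(1-\varepsilon)^5$.

**Case 2: $I>\varepsilon^2W$.** In particular, $I\to\infty$. Put
$$M=\min\Big\{N,\ K+\Big\lceil\frac I{\varepsilon\sqrt W}\Big\rceil\Big\},\qquad I'=(1-\varepsilon)I,\qquad v=(1-\varepsilon)^4W .$$
Then $r_M\le\varepsilon\sqrt W$ and $M-K\ge\min\{K,\sqrt I\}$.

Apply Lemma A.2. Its minimizer has $F\le v/(1-\varepsilon)$, so $\sqrt F+r_M<\sqrt W$. The definition of $W$ therefore forces
$$G>B.\tag{11}$$

*Step 1: Size of the tail.* Let $s=(1+a)/b$, with $s=\infty$ if $b=0$, and let $\sigma=\min\{s,M-x_0\}$. On $[x_0,M]$,
$$e(x)=e(x_0)\Big(1+\frac{x-x_0}s\Big)^{-2}.$$
Its integral there is $u$, so $u\le\sigma$. The density varies by a factor of at most 4 on $[x_0,x_0+\sigma]$. Hence a mass of at least $u/5$ lies after $x_0+\sigma/2$.

Next consider the integral of $1-e$ over $[x_0,x_0+\sigma/2]$.

- If $\sigma=s$, it is at least $s/2-s/3\ge u/6$.
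- If $\sigma=M-x_0$, it is at least $(M-K)/4$. Indeed, $1-e$ is nonnegative and concave on $[x_0,M]$, with integral $M-K$.

By Lemma A.2(i),
$$I\ge\int xe-\frac{K^2}2=\iint_{x<x'}(1-e(x))\,e(x')\,dx\,dx'\ge\frac{u\min\{u,\sqrt I\}}{30}.$$
We conclude that
$$u\le30\sqrt I,\qquad Q:=\int(x-x_0)_+e\le I+\frac{u^2}2\le451I,\qquad\sigma u\le10Q.\tag{12}$$

*Step 2: An admissible prior.* Let $\gamma=\varepsilon/10^4$. Define integer endpoints by $z_0=\lfloor x_0\rfloor$, $z_1=z_0+1$, and
$$z_{j+1}=\min\big\{M,\ z_j+\lceil\gamma(z_j-x_0+\sigma)\rceil\big\}\qquad(j\ge1),$$
stopping at $M$. Put $z_{-1}=0$. Block $j\ge0$ is $(z_{j-1},z_j]$, and block 0 is omitted if it is empty. Let $n_j$ be the length of block $j$, and let $\kappa_j$ be the integral of $e$ over it.

With $\Phi(x)=\int_0^xe$, assign
$$k_j=\lceil\Phi(z_j)\rceil-\lceil\Phi(z_{j-1})\rceil$$
errors to block $j$. Then $0\le k_j\le n_j$, $k_j\ge\kappa_j-1$, and $\sum_jk_j=K$.

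Take any placement $E$ with these counts, and let $\Phi_E(x)=\int_0^x\chi$, with $\chi$ as in Section A.2. We have $\Phi_E=\Phi$ on block 0 and $\Phi_E\ge\Phi$ at every endpoint. So $\Phi-\Phi_E\le\kappa_j$ on block $j$. Integration by parts and (12) give
$$\operatorname{inv}(E)\le I'+\int_0^M(\Phi-\Phi_E)\le I'+\sum_{j\ge1}n_j\kappa_j\le I'+u+1+\gamma(Q+\sigma u).$$
The last expression is at most $(1-\varepsilon/2)I+30\sqrt I+1$, which is eventually at most $I$. Every task in the support of the prior is therefore admissible.

*Step 3: Adding the blocks.* Let a pipeline review an expected fraction $\beta_j$ of block $j$. Then $\sum_jn_j\beta_j\le B$. We claim that
$$\kappa_j\psi(\beta_j+c/\kappa_j)+\lambda n_j\beta_j\ge\int_{z_{j-1}}^{z_j}(e\omega+\lambda\pi)-\Delta_j,\tag{13}$$
where
$$\Delta_j=\min\Big\{\frac c{\pi(z_j)^2},\ 2\lambda\int_{z_{j-1}}^{z_j}\pi\Big\}.$$
For the first entry of the minimum, integrate Lemma A.2(iii) with $q=\beta_j+c/\kappa_j$, and use $\kappa_j\ge\lambda n_j\pi(z_j)^2$. For the second, note that the left side of (13) is nonnegative and $e\omega\le\lambda\pi$.

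Sum (13) over the blocks. By (11), Lemma A.1 and Lemma A.2(ii),
$$R\ge(1-\varepsilon)^3\Big(v-\sum_j\Delta_j\Big).\tag{14}$$

*Step 4: The remainder is $o(v)$.* From $F'=v$ and the case assumption,
$$a\le v/K=o(\sqrt v),\qquad b\le v/I'=O(1).$$
Together with (12), these give
$$\frac1{\pi(M)}\le1+a+\frac v{I'}\Big(30\sqrt I+\frac I{\varepsilon\sqrt W}+1\Big)=O(\sqrt v).\tag{15}$$

Fix $\delta>0$ and put $\Lambda=\delta\sqrt v$. Call block $j$ *near* if $1/\pi(z_j)\le\Lambda$, and *far* otherwise. Blocks 0 and 1 are eventually near.

If $\sigma=M-x_0$, there are at most $1/\gamma+3$ blocks in all. If $\sigma=s$, then $1/\pi(z_j)=b(z_j-x_0+s)$ for $j\ge1$. This grows by a factor of at least $1+\gamma$ at each step except possibly the last. In either case,
$$\sum_{\text{near}}\Delta_j\le c\,(1/\gamma+3)\,\delta^2v .$$

Suppose there is a far block, so that $b>0$. For $j\ge2$, the bound $\sigma\le s$ gives
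$$\frac1{\pi(z_j)}\le\frac{1+\gamma}{\pi(z_{j-1})}+b .$$
Thus $1/\pi\ge\Lambda/2$ throughout the far blocks, eventually. By (15),
$$\sum_{\text{far}}\Delta_j\le\frac{2\lambda}b\ln\frac2{\Lambda\pi(M)}=O_\delta(\lambda/b).$$
On the other hand, restrict the integral in Lemma A.2(ii) to the interval where $2+a\le1/\pi\le\Lambda$. This gives
$$v\ge\frac\lambda{2b}\ln\frac\Lambda{2+a}.$$
The logarithm tends to infinity, so $\lambda/b=o(v)$. The far blocks therefore contribute $o(v)$.

Letting $\delta\to0$ in (14) gives $\liminf R/W\ge(1-\varepsilon)^7$. Since $\varepsilon$ was arbitrary, the two cases prove the theorem. ∎

### A.4 Proof of Corollary 5.1 – Value of a Fixed ABS

By (1), $I\sim(1-A)NK$.

For the upper bound on $W$, fix $s>0$ and take $M=N$, $x_0=0$, $b=B^{-1}\ln(1+1/s)$ and $a=bsN$. Then $G\le B$ and
$$F\sim(s+1-A)\ln(1+1/s)\,\frac{NK}B .$$

For the lower bound, any $M<N$ has $r_M^2=\Omega(K^2)$, which is much larger than $NK/B$. So we may take $M=N$.

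If $b>0$, put $s=(1+a)/(bN)$. Since $\omega(x)\le a+bx$, feasibility gives $B\ge b^{-1}\ln(1+1/s)$. Therefore
$$F\ge aK+bI=b(sNK+I)-K\ge(1-o(1))f(A)\frac{NK}B-K .$$
If $b=0$, feasibility gives $F\ge NK/B-K$. This suffices because $f(A)\le1$, as one sees by letting $s\to\infty$.

Since $K=o(NK/B)$, we have $W\sim f(A)NK/B$. Also $f(A)>0$, since the function being minimized is positive and continuous, with limits $\infty$ and $1$ at the two ends. Hence $W\to\infty$ and $W=o(K^2)$, and Theorem 4.1 applies. ∎

### A.5 Proof of Corollary 5.2 – Ideal Budget and Buffer

Put $H=\bar D\exp(L)=\min\{N-K,\sqrt{I\bar D}\}$ and $y=\max\{D,\sqrt{IL}\}$. The claimed value is
$$U=\min_{p\ge0}\Big(p+\frac{IL}{D+p}\Big)=y-D+\frac{IL}y .$$
For $L\ge1$ we have $\bar D\le y\le\bar D\sqrt L$, and so
$$\frac{I\sqrt L}{\bar D}\le U\le\frac{2IL}{\bar D},\qquad U\le2\sqrt{IL}=o(K).\tag{16}$$
Also $I/\bar D\ge\exp(2L)$, so $U\to\infty$ and $U=o(I)$. By Theorem 4.1 it suffices to prove $W\sim U$. Fix $\varepsilon\in(0,1/2)$.

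**Upper bound.** Put $p=y-D=o(K)$, and take
$$x_0=K,\qquad a=\frac p{K-p},\qquad b=\frac{(1+\varepsilon)L}y,\qquad M=K+\lceil H\rceil .$$
Eventually,
$$G\le K-p+\frac{\ln(1+b\lceil H\rceil)}b\le K-p+\frac{L+O(\ln L)}b\le K-p+y=B .$$
Moreover $F\le(1+\varepsilon+o(1))U$. Either $M=N$, or $r_M^2\le I/\bar D=o(U)$ by (16). Thus $\limsup W/U\le1+\varepsilon$.

**Lower bound.** Consider feasible parameters whose objective in (3) is at most $2U$. Then $aK\le2U$, so $a=o(1)$. Also $r_M^2\le2U=o(I)$. By (16), this implies
$$M-K\ge\frac H{2\sqrt L}.$$

Put $h=\bar DL$. Then $h\le M-K$ eventually, and $D+U=o(h)$. If $u>h$, the inequality $\pi\ge1-\omega$ gives
$$B\ge K+h-a(K+h)-\frac b2(u+h)^2\ge K+(1-a)h-4F>K+D,$$
a contradiction. So $u\le h$, and $z:=D+aK+u\le2h$.

The cost of $[0,x_0]$ is at least $K-u-aK$. The remaining cost is therefore at most $z$, and
$$z\ge\int_0^{M-K}\frac{dx}{2+bx}.$$
The right side decreases in $b$. At $b=(1-\varepsilon)L/z$ it is at least $z\,\frac{L-O(\ln L)}{(1-\varepsilon)L}$, which eventually exceeds $z$. Hence $b\ge(1-\varepsilon)L/z$.

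Suppose $u>\varepsilon(D+aK)$. Then $z\le(1+1/\varepsilon)u$, so $F\ge bu\sqrt{2I}=\Omega(L\sqrt I)$. This contradicts $F\le4\sqrt{IL}$. Therefore $z\le(1+\varepsilon)(D+aK)$, and
$$F\ge aK+\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{IL}{D+aK}\ge\frac{1-\varepsilon}{1+\varepsilon}\,U .$$
Letting $\varepsilon\to0$ proves $W\sim U$.

The two special cases have $L=\frac14\ln I$ and $L=\frac12\ln(I/D)$, respectively. ∎

### A.6 Proof of Proposition 5.3 – Limits of the Existing Rules

All lower bounds use the losses (6).

**Thresholding.** By (5), at most $r$ errors lie after rank $B$. Training on the corrected labels therefore has risk at most $r^2$.

For the converse, take $E=[K-r]\cup\{B+1,\dots,B+r\}$, which has $r(B-K+r)$ inversions. Give the last $r$ errors a common sign. The two choices of sign produce the same observations, and their totals differ by $2r$. One of them has risk at least $r^2$.

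**Normalization.** For any rule with fixed probabilities $\pi_i$, take $E=[K]$ with independent uniform signs. The Bayes risk is at least
$$p:=\sum_{i\le K}(1-\pi_i).$$
The largest of a set of evenly spaced scores is at most twice their mean. Normalization thus has $\pi_i\le2K/N\le1/2$, which gives $p\ge K/2$.

**Exponential weighting.** Let $n=\lceil I^{2/3}\rceil$. If $p>n$, the preceding prior proves the claim.

Otherwise, the budget gives $\sum_{i>K}\pi_i\le p\le n$. Monotonicity then implies $\pi_{K-4n+1}\ge3/4$ and $\pi_{K+4n}\le1/4$. The log-odds are affine in the rank, so they fall by at least $1/(4n)$ per rank. Hence $\pi_i\le1/I$ for all $i\ge K+h$, where $h=\lceil4n(1+\ln I)\rceil$.

Put $r'=\lfloor I/(2h)\rfloor$ and
$$E=[K-r']\cup\{K+h+1,\dots,K+h+r'\}.$$
For large $I$, all the indices used lie in $[N]$, and $\operatorname{inv}(E)=r'(h+r')\le I$. Give the last $r'$ errors a common uniform sign. With probability at least $1-r'/I\ge1/2$, none of them is reviewed. The Bayes risk is therefore at least $r'^2/2=\Omega(I^{2/3}/\ln^2I)$. ∎
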